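# Deviation Rates of Endogenous Misspecified Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A misspecified Bayesian cannot settle on a Berk-Nash equilibrium that is not uniform. We ask how often they leave it. In every regular problem they do so at least on the order of $\sqrt t$ times in $t$ periods, and a condition on Kullback-Leibler divergences makes this bound sharp. We then find the exact order for an agent who wrongly treats two binary decisions as unrelated. Every power of $t$ between $1/2$ and $1$ occurs, and the power depends on a correlation that affects no comparison between the agent's models. As a result, action frequencies can converge to an equilibrium with probability 1 in one problem and probability 0 in another that has the same prior, expected payoffs, and expected log likelihoods.

**Keywords:** Misspecified learning, uniform Berk-Nash equilibrium, action frequencies, correlation neglect

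## 1 Introduction

When several of an agent's models explain their data equally well, the agent's beliefs keep moving between those models. Fudenberg, Lanzani, and Strack (2021, henceforth FLS) use this to show that play can only converge to a *uniform* Berk-Nash equilibrium, so any other action is abandoned infinitely often. That conclusion leaves open whether the agent deviates $\log t$ times in the first $t$ periods or in a third of them. The difference determines whether the uniformity refinement matters for observed choice frequencies and average payoffs.

We study the number $D_t$ of deviations from a given action. Our first two results hold for any discount factor and all the priors allowed by FLS. Theorem 1 shows that if the action is not a uniform equilibrium, then $\mathbb E[D_t]$ is at least of order $\sqrt t$, and $D_t$ is infinitely often at least of order $\sqrt{t\log\log t}$. Theorem 2 shows that the second bound is attained at *restoring* equilibria, where every deviation produces evidence against all the best-fitting models that call for a deviation.

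Our main result concerns deviations that produce evidence for each other. The agent makes two binary decisions, such as whether to discount each of two products, and believes they are unrelated. A deviation on one issue tends to correct itself, but it spills over to the other. Theorem 3 gives an explicit index $\alpha$ such that $\mathbb E[D_t]$ has exact order
$$\sqrt t,\qquad \sqrt t\,\log t,\qquad t^{\alpha/2},\qquad t/\log t,\qquad t$$
when $\alpha<1$, $\alpha=1$, $1<\alpha<2$, $\alpha=2$, and $\alpha>2$, respectively. The frequency of the equilibrium action converges to 1 if and only if $\alpha\le2$.

The index depends on the correlation between the two outcomes. Because the agent's models all treat the outcomes as independent, this correlation does not change how well any of them fits. Thus no criterion based on best replies and comparisons of fit can decide whether action frequencies converge to a pure equilibrium. Theorem 4 shows that the index still matters when the tie between models is broken: a gap in fit of size $\delta$ can lead to deviations with long-run frequency of order $\delta^{2-\alpha}$, or even of order 1.

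### 1.1 Related Work

Berk (1966) observes that beliefs can oscillate between best-fitting models, Nyarko (1991) shows that misspecified agents can cycle, and Esponda and Pouzo (2016) defines Berk-Nash equilibrium. Sellers who omit other prices from their demand models go back to Arrow and Green (1973) and Kirman (1975).

The closest papers are FLS and Esponda, Pouzo, and Yamamoto (2021, henceforth EPY). Our Theorem 1 is a quantitative form of Theorem 1 of FLS, and it borrows their idea of tilting the empirical distribution towards a chosen minimizer. FLS also gives a sufficient condition for a myopic agent's action frequencies not to converge to a non-uniform equilibrium. EPY approximates action frequencies by a differential inclusion, and shows that they can converge when actions do not. That inclusion is the same for all the problems in our Example 1, so it cannot distinguish among them. Neither paper gives deviation rates.

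Frick, Iijima, and Ishii (2023) shows that Kullback-Leibler comparisons can be insufficient for a different reason, namely that signals may become uninformative near the limit belief. Our signals remain informative. Jin (2026) refines FLS by selecting among observationally equivalent parameters. Dai, Chen, and Qian (2026) gives conditions for ergodic beliefs under misspecified Thompson sampling.

The index $\alpha$ and the harmonic function behind our Lemma 3 are due to Varadhan and Williams (1985), who study reflected Brownian motion in a wedge. Williams (1985) identifies the role of $\alpha=1$. For reflected lattice walks, Fayolle, Malyshev, and Menshikov (1992) gives criteria for positive recurrence, which correspond to the threshold $\alpha=2$. Aspandiiarov, Iasnogorodski, and Menshikov (1996) develops the method of perturbing the reflection angles, which we also use. Da Costa, Menshikov, and Wade (2023) shows that return times have tails $t^{-\alpha/2+o(1)}$ for a wide class of such walks, and Hoang and Raschel (2025) counts boundary visits when the walk drifts away from the boundary.

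Our belief process need not lie on a lattice, and it is not confined to a quadrant. To our knowledge, the count of boundary periods up to constant factors, including both critical cases, is new.

## 2 The Model

**Actions and Beliefs** We use the model of FLS. In each period $t\ge1$ the agent chooses $a_t$ from a finite set $A$ with at least two elements. They observe an outcome $y_t$ in a finite set $Y$, drawn from the objective distribution $p^*_{a_t}$, and receive $u(a_t,y_t)$. Their prior $\mu_0$ is a Borel measure on $\Delta(Y)^A$ with support $\Theta$. We write $\|\cdot\|$ for the sup norm and $B_\varepsilon(p)$ for its balls.

**Assumption 1** (Regularity).

(i) For all $p\in\Theta$ and $b\in A$, $p_b$ and $p_b^*$ have the same support.

(ii) $\mu_0(B_\varepsilon(p))\ge\Psi(\varepsilon)$ for all $p\in\Theta$ and $\varepsilon>0$, where $\Psi(K/n)\exp(n)\to\infty$ for every $K>0$.

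The agent updates by Bayes rule and has discount factor $\beta\in[0,1)$. In each period they choose an action that attains the maximum in their Bellman equation. All of our results hold for every $\beta$ and every way of breaking ties. Probabilities and expectations are objective unless we say otherwise.

**Equilibrium** Let $H(q,q')=-\sum_yq(y)\log q'(y)$. The Kullback-Leibler (KL) minimizers for $a$ are $\hat\Theta(a)=\operatorname{argmin}_{p\in\Theta}H(p_a^*,p_a)$.

**Definition 1.** Action $a$ is a *Berk-Nash equilibrium* (BN-E) if it is myopically optimal for some belief on $\hat\Theta(a)$. It is a *uniform BN-E* if for each $\hat p\in\hat\Theta(a)$ it is myopically optimal for some belief on $\{p\in\Theta:p_a=\hat p_a\}$.

**Deviations** Fix an action $a$ and let
$$D_t=\#\{j\le t:a_j\neq a\}.$$
Play *converges in frequency* to $a$ if $D_t/t\to0$. We write $f\asymp g$ if $f/g$ is eventually bounded above and away from zero.

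## 3 The Square-Root Law

**Theorem 1.** *If $a$ is not a uniform BN-E, there is $c>0$ such that $\mathbb E[D_t]\ge c\sqrt t$ for all large $t$, and almost surely*
$$\liminf_{t\to\infty}\frac{\log D_t}{\log t}\ge\frac12,\qquad \limsup_{t\to\infty}\frac{D_t}{\sqrt{t\log\log t}}\ge c.$$

After $n$ plays of $a$, sampling error can give a log-likelihood advantage of order $\sqrt n$ to a KL minimizer that makes $a$ suboptimal. The agent will not play $a$ again until this advantage is offset, and each deviation offsets only a bounded amount.

Call $p\in\hat\Theta(a)$ a *rival* if $a$ is not the unique myopic best reply to $p$.

**Definition 2.** Action $a$ is *restoring* if there is $p^\circ\in\hat\Theta(a)$ such that $H(p_b^*,p^\circ_b)<H(p_b^*,p_b)$ for every rival $p$ and every $b\ne a$.

The model $p^\circ$ cannot itself be a rival, so a restoring action is a BN-E. It need not be uniform.

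**Theorem 2.** *Suppose $a$ is restoring.*

*(i) Almost surely, either $\liminf D_t/t>0$ or $D_t=O(\sqrt{t\log\log t})$.*

*(ii) The second alternative has probability arbitrarily close to 1 under suitable priors that have a positive continuous density with respect to $\mu_0$.*

Thus uniformity is not necessary for convergence in frequency. When play converges in frequency to a restoring equilibrium that is not uniform, $\limsup D_t/\sqrt{t\log\log t}$ is almost surely positive and finite.

## 4 Deviations That Cause Deviations

### 4.1 Two-Issue Problems

**Definition 3.** In a *two-issue problem*, $A=\{0,1\}^2$, $a=(0,0)$, $Y=Y^1\times Y^2$, and $u(b,y)=u^1(b^1,y^1)+u^2(b^2,y^2)$. Every $p_b^*$ has full support, and the following conditions hold.

(i) *Subjective separability.* On issue $i$ the agent assigns positive probability to exactly two hypotheses, $g^i$ and $h^i$. Each specifies a full-support distribution on $Y^i$ for each value of $b^i$. The prior is independent across issues, and the agent believes the two outcomes are independent given the hypotheses and the action. The unique best reply is $b^i=0$ under $g^i$ and $b^i=1$ under $h^i$.

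(ii) *Ties.* For each $i$, $g_0^i\ne h_0^i$, and $\log\big(g^i_0(y^i)/h^i_0(y^i)\big)$ has mean zero under $p_a^*$.

(iii) *Self-correction.* If $b^i=1$, then $\log\big(g^i_1(y^i)/h^i_1(y^i)\big)$ has positive mean under $p_b^*$.

The true distribution of each outcome may depend on both decisions, and the outcomes may be correlated. All four models are KL minimizers for $a$, which is a BN-E but not a uniform one.

Let $\sigma_1,\sigma_2$ be the standard deviations under $p_a^*$ of the log-likelihood ratios in (ii), and let $\rho$ be their correlation. Full support implies $|\rho|<1$. Let $X^i_t$ be the posterior log odds of $g^i$ against $h^i$ after $t$ periods, divided by $\sigma_i$. Let $m_b\in\mathbb R^2$ be the mean increment of $X_t$ under action $b$. The *spillover ratios* are
$$r_1=-\frac{m^2_{(1,0)}}{m^1_{(1,0)}},\qquad r_2=-\frac{m^1_{(0,1)}}{m^2_{(0,1)}}.$$
So $r_i$ is the confidence that a deviation on issue $i$ destroys on the other issue, per unit of confidence it restores on its own. Define
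$$\theta_i=\arctan\frac{r_i+\rho}{\sqrt{1-\rho^2}},\qquad \xi=\arccos(-\rho),\qquad \alpha=\frac{\theta_1+\theta_2}{\xi},$$
and
$$\Lambda(N)=\frac{\int_1^Ns^{-\alpha}\,ds}{\int_1^Ns^{1-\alpha}\,ds}.$$

**Theorem 3.** *In every two-issue problem,*
$$\mathbb E[D_t]\asymp t\,\Lambda(\sqrt t)\asymp\begin{cases}\sqrt t&\text{if }\alpha<1,\\ \sqrt t\,\log t&\text{if }\alpha=1,\\ t^{\alpha/2}&\text{if }1<\alpha<2,\\ t/\log t&\text{if }\alpha=2,\\ t&\text{if }\alpha>2.\end{cases}$$
*If $\alpha\le2$, then $D_t/t\to0$ almost surely. If $\alpha>2$, there is $c>0$ such that $\liminf D_t/t\ge c$ almost surely.*

For intuition, note that the agent plays $a$ while $X_t$ is well inside the positive quadrant, where $X_t$ is a random walk without drift. At an axis the agent deviates, which pushes $X_t$ back inside. When $r_i>0$ it also pushes $X_t$ towards the corner, where the agent is unsure about both issues. The time spent at distance $s$ from the corner is then roughly proportional to $s^{1-\alpha}$, up to distances of order $\sqrt t$. At distance $s$, about one period in $s$ is a deviation. Averaging $1/s$ against $s^{1-\alpha}$ gives $\Lambda(\sqrt t)$. The proof carries out this calculation with one family of test functions for all five cases.

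The thresholds have a simple form in terms of the primitives.

**Corollary 1.** *In a two-issue problem:*

*(i) $\mathbb E[D_t]/\sqrt t$ is unbounded if and only if $r_1,r_2>0$ and $r_1r_2\ge1$.*

*(ii) Play converges in frequency to $a$ with probability 0 if $r_1,r_2>0$ and*
$$\rho<-\frac12\Big(\frac1{r_1}+\frac1{r_2}\Big),$$
*and with probability 1 otherwise.*

The signs of the $r_i$ and their product depend only on differences in fit. So in these problems KL comparisons determine whether the square-root law holds. They do not determine what replaces it.

**Example 1** (A two-product seller). A seller with no costs offers each of two products at the regular price 3 ($b^i=0$) or the discount price 2 ($b^i=1$), and observes whether each product sells. Under $g^i$ the probability of a sale is $4/5$ at the regular price and $6/7$ at the discount price. Under $h^i$ it is $1/5$ and $3/7$. In truth the products are substitutes:

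| Action | True sale probabilities | Expected revenue | $m_b$ |
|---|---|---|---|
| $(0,0)$ | $(1/2,\ 1/2)$ | $3$ | $(0,\ 0)$ |
| $(1,0)$ | $(3/4,\ 3/8)$ | $21/8$ | $(1/8,\ -1/4)$ |
| $(0,1)$ | $(3/8,\ 3/4)$ | $21/8$ | $(-1/4,\ 1/8)$ |
| $(1,1)$ | $(7/10,\ 7/10)$ | $14/5$ | $(1/20,\ 1/20)$ |

To compute the last column, note that $\sigma_i=\log4$. So $X^i$ moves by $\pm1$ at the regular price, and by $+1/2$ or $-1$ at the discount price. At $(0,0)$ both products sell with probability $(1+\rho)/4$. At the other actions sales are independent.

Charging the regular prices is objectively optimal, and it is the only pure BN-E. The seller's expected cumulative loss has the order of $\mathbb E[D_t]$, and $r_1=r_2=2$.

- If $\rho=0$, the loss has order $t^{(2/\pi)\arctan2}\approx t^{0.705}$.
- If $\rho=-1/2$, it has order $t/\log t$.
- If $\rho<-1/2$, the seller discounts a positive fraction of the time forever.

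Every mixture that uses the three deviations in the ratio $2:2:5$ keeps the four models tied. So for each $\rho$, EPY's differential inclusion has the same segment of rest points ending at $a$.

In this example $\alpha$ is continuous in $\rho$, equals 2 at $\rho=-1/2$, and tends to 1 as $\rho\to1$. Moreover, $H(p_b^*,p_b)$ depends only on the marginals of $p_b^*$. This proves the following result.

**Corollary 2.** *There is a family of problems with the same prior, utility function, objective expected payoffs, and values of $H(p_b^*,p_b)$ for all $b\in A$ and $p\in\Theta$, such that every rate $\mathbb E[D_t]\asymp t^\gamma$ with $\gamma\in(1/2,1]$ occurs. Play converges in frequency to $a$ with probability 1 when $\gamma<1$, and with probability 0 when $\gamma=1$.*

If the second price is instead fixed at 3, the regular price for the first product is a restoring, non-uniform BN-E. The faster growth comes from the interaction between the two decisions.

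### 4.2 Near Ties

Take a two-issue problem and any $q\in\Delta(Y)$ under which both log-likelihood ratios in Definition 3(ii) have negative mean. The *$\delta$-perturbation* replaces $p_a^*$ by $(1-\delta)p_a^*+\delta q$. In the perturbed problem $a$ has a unique KL minimizer and is not a BN-E. We continue to compute $\alpha$ and $\Lambda$ from the unperturbed problem.

**Theorem 4.** *Suppose $r_1,r_2>0$. There are $c,C>0$ such that for all small $\delta>0$, the $\delta$-perturbation satisfies*
$$c\,\Lambda(1/\delta)\le\liminf_{t\to\infty}\frac{\mathbb E[D_t]}t\le\limsup_{t\to\infty}\frac{\mathbb E[D_t]}t\le C\,\Lambda(1/\delta).$$

In the five cases of Theorem 3, the long-run frequency of deviations thus has order $\delta$, $\delta\log(1/\delta)$, $\delta^{2-\alpha}$, $1/\log(1/\delta)$, and $1$. Only in the first case is the change in behavior proportional to the gap in fit.

## 5 Concluding Remarks

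**Separate Decision Makers** Theorems 3 and 4 use optimality only through the fact that the agent best responds on an issue once they are sufficiently sure about it. They therefore also describe two firms, possibly with different discount factors, that each believe they are a monopolist.

**Larger Problems** The exact rates are proved only for two-issue problems. With more issues, more actions per issue, or a continuum of hypotheses, Theorems 1 and 2 still apply, but we have not determined the rate at equilibria that are not restoring.

**Summary and Discussion** A failure of uniformity always causes at least on the order of $\sqrt t$ deviations. Whether it changes long-run frequencies can depend on features of the data that the agent's models ignore. Corollary 2 shows that any general characterization of limit frequencies must take such features into account, even for pure equilibria.

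## A Appendix

Section A.1 collects preliminaries. Section A.2 studies the belief process in two-issue problems, and Section A.3 proves the drift inequalities used to count deviations. Section A.4 proves the results in the text. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Preliminary Lemmas and Definitions

As in FLS, we draw in advance an i.i.d. sequence of outcomes for each action. Let $Z_n^b$ be the vector of outcome counts in the first $n$ draws for $b$, minus $np_b^*$. This is a centered random walk with nondegenerate covariance in the space of zero-sum vectors on $\operatorname{supp}p_b^*$.

We use two standard limit theorems in addition to the central limit theorem.

- *Compact law of the iterated logarithm.* Almost surely, $Z^b_n/\sqrt{n\log\log n}$ is bounded, and its cluster set is a deterministic ellipsoid that is a neighborhood of 0 in that space.
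- *Martingale strong law.* If martingale differences $\eta_t$ satisfy $\sum_t t^{-2}\mathbb E[\eta_t^2\mid\mathcal F_{t-1}]<\infty$ almost surely, then $\sum_{j\le t}\eta_j=o(t)$ almost surely.

Because $\Theta$ is compact, Assumption 1 gives $L\ge1$ such that for all $p,p'\in\Theta$, $b\in A$, and $y\in\operatorname{supp}p_b^*$,
$$|\log p_b(y)-\log p_b'(y)|\le L\min\{1,\|p-p'\|\}.\tag{1}$$
It also gives
$$\inf_{p\in\Theta}\mu_0(B_\varepsilon(p))\ge\exp(-o(1/\varepsilon))\quad\text{as }\varepsilon\to0.\tag{2}$$

The next lemma is essentially in FLS. We include the short proof.

**Lemma 1.** *(i) If $a$ is not a uniform BN-E, there are $\hat p\in\hat\Theta(a)$ and $\varepsilon\in(0,1)$ such that $\nu(\{p:\|p_a-\hat p_a\|\ge\varepsilon\})\ge\varepsilon$ for every belief $\nu$ at which $a$ is optimal.*

*(ii) For $\gamma>0$, let $\Theta_\gamma$ be the set of $p\in\Theta$ under which the expected payoff of $a$ exceeds that of the best other action by at most $\gamma$. There is $\varepsilon>0$ such that $a$ is the only optimal action whenever $\nu(\Theta_\gamma)<\varepsilon$.*

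**Proof.** (i) Let $\hat p$ be a minimizer at which uniformity fails. The value of starting with a given action is continuous in the belief. So if no $\varepsilon$ works, compactness yields a belief on $\{p:p_a=\hat p_a\}$ at which $a$ is optimal. Playing $a$ leaves this belief unchanged, so playing $a$ forever is optimal. But playing a myopic best reply forever is strictly better.

(ii) Let $\bar u=\max u-\min u$, and measure subjective losses relative to knowing $p$. Always playing $a$ loses at most $\varepsilon\bar u/(1-\beta)$. Starting with another action loses at least $(1-\varepsilon)\gamma$. ∎

### A.2 The Belief Process in Two-Issue Problems

Let $J$ bound the length of the increments of $X_t$. For $x\in\mathbb R^2$ let $|x|$ be the Euclidean norm and $x^-=\max\{-x_1,0\}+\max\{-x_2,0\}$. Set
$$I_t=\mathbf 1\{a_{t+1}\ne a\},\qquad e_t=(1+X_t^-)I_t.$$
In one-period calculations we write $x,b,I,e$ for $X_t,a_{t+1},I_t,e_t$. For a function $F$ on $\mathbb R^2$, let $\mathcal DF$ be the expectation of $F(X_{t+1})-F(X_t)$ given the history $\mathcal F_t$.

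**Lemma 2.** *(i) There is $M>0$ such that $b^i=0$ if $x_i>M$, and $b^i=1$ if $x_i<-M$.*

*(ii) Every moment of $e_t$ is bounded in $t$.*

*(iii) There are a constant $C_0$ and a function $\phi$ with $0\le\phi(x)\le C(x^-)^2$ such that*
$$\mathcal D\phi\le C_0I-e,\qquad|\phi(X_{t+1})-\phi(X_t)|\le Ce.$$

**Proof.** (i) Posteriors are product measures. On product beliefs, the sum of the two one-issue value functions solves the Bellman equation. So each $b^i$ is optimal in its own one-issue problem, and Lemma 1(ii) applies to both actions of that problem.

(ii) When $x_i<-M$, the increment of $X^i$ is bounded and has positive mean. So for small $\kappa>0$,
$$\mathbb E[\exp(-\kappa X_{t+1}^i)]\le(1-c)\,\mathbb E[\exp(-\kappa X_t^i)]+C,$$
and these expectations are bounded.

(iii) Let $\phi_i(x)=\max\{-x_i-M-J,0\}^2$. If $b^i=0$, then $\phi_i$ vanishes before and after the step. If $b^i=1$, then $\mathcal D\phi_i\le-2m_b^i\sqrt{\phi_i}+J^2$. Take $\phi$ to be a large multiple of $\phi_1+\phi_2$. ∎

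Let $\Sigma$ be the covariance matrix of the increments under $a$, and let $\triangle=\partial_{11}+2\rho\,\partial_{12}+\partial_{22}$. For $\tau$ near zero, put $\alpha_\tau=\alpha+2\tau/\xi$.

**Lemma 3.** *For each $\tau$ near zero there is a function $R_\tau$ on $\mathbb R^2$, positively homogeneous of degree one and smooth and positive away from $0$, with the following properties. Let $v_\tau=\nabla R_\tau^\top\Sigma\nabla R_\tau$, which is bounded above and away from zero, and let $x\ne0$.*

*(i) If $b=a$, then $\triangle R_\tau=(1-\alpha_\tau)v_\tau/R_\tau+O(|x|^{-2})$.*

*(ii) If $b\ne a$, then $m_b\cdot\nabla R_\tau=c_{b,\tau}+O(e/|x|)$, where the constant $c_{b,\tau}$ has the sign of $\tau$. In particular $c_{b,0}=0$.*

*(iii) If $r_1,r_2>0$, both partial derivatives of $R_0$ are positive on $\mathbb R^2_+\setminus\{0\}$.*

**Proof.** Use the coordinates $z=\big((x_1-\rho x_2)/\sqrt{1-\rho^2},\ x_2\big)$. In these coordinates $\Sigma$ is the identity and $\triangle$ is the Laplacian. The positive quadrant becomes the wedge of polar angles $\vartheta\in[0,\xi]$, with $x_2=0$ at $\vartheta=0$ and $x_1=0$ at $\vartheta=\xi$.

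Let $\hat z$ and $\hat\vartheta$ be the radial and angular unit vectors. Direct substitution shows that at $\vartheta=0$, $m_{(0,1)}$ is a positive multiple of $\hat\vartheta-\hat z\tan\theta_2$. Likewise, at $\vartheta=\xi$, $m_{(1,0)}$ is a positive multiple of $-\hat\vartheta-\hat z\tan\theta_1$.

Choose a smooth $2\pi$-periodic function $\psi$ with
$$\psi'(\vartheta)=\tan(\theta_2+\tau-\alpha_\tau\vartheta)\quad\text{on }[0,\xi].$$
This is possible because $\xi<\pi$ and the argument of the tangent runs from $\theta_2+\tau$ to $-\theta_1-\tau$, within $(-\pi/2,\pi/2)$. Put $R_\tau=|z|\exp\psi(\vartheta)$. Then
$$\nabla_z R_\tau=\exp(\psi)(\hat z+\psi'\hat\vartheta),\qquad\triangle R_\tau=\exp(\psi)\,\frac{1+\psi'^2+\psi''}{|z|}.$$

(i) On the wedge $\psi''=-\alpha_\tau(1+\psi'^2)$, so $R_\tau\triangle R_\tau-(1-\alpha_\tau)v_\tau$ vanishes there. This function is smooth and homogeneous of degree zero. Any such function differs between nonzero points $x$ and $x'$ by at most $C|x-x'|/|x|$. By Lemma 2(i), $x$ is within $2M$ of the quadrant when $b=a$, and the claim follows.

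(ii) On the ray $\vartheta=0$, $m_{(0,1)}\cdot\nabla R_\tau$ is a positive multiple of $\tan(\theta_2+\tau)-\tan\theta_2$. When $b=(0,1)$, Lemma 2(i) puts $x$ within $Ce$ of this ray. Since $\nabla R_\tau$ is homogeneous of degree zero, the claim follows. The case $b=(1,0)$ is the same, using the ray $\vartheta=\xi$. When $b=(1,1)$ we have $|x|\le Ce$, so we may take $c_{b,\tau}=\tau$.

(iii) On the wedge, $\nabla_zR_0$ has polar angle $\theta_2+(1-\alpha)\vartheta$, which lies between $\theta_2$ and $\xi-\theta_1$. Now $r_i>0$ is equivalent to $\theta_i>\xi-\pi/2$. So both endpoints lie in $(\xi-\pi/2,\pi/2)$, and the gradient makes an acute angle with both edges of the wedge. ∎

We write $R=R_0$ and $v=v_0$.

**Lemma 4.** *We have $\mathbb E|X_t|^2\le C(1+t)$, and $X_t=o(t)$ almost surely. If $\alpha>2$, then $X_t=O(t^\gamma)$ almost surely for some $\gamma<1/2$.*

**Proof.** The function $R^2$ has a Lipschitz gradient, and $m_a=0$. So Lemma 3(ii) gives
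$$\mathcal DR^2\le C(1+e).\tag{3}$$
Summing and using Lemma 2(ii) gives the moment bound. Chebyshev's inequality and the Borel-Cantelli lemma give $X_t=o(t)$ along the squares. Bounded increments extend this to all $t$.

If $\alpha>2$, choose $\tau<0$ and $l$ with $2<l<\alpha_\tau$, and let $V=R_\tau^l$. Suppose $|x|$ is large. If $b=a$, then
$$\mathcal DV=\tfrac12l(l-\alpha_\tau)v_\tau R_\tau^{l-2}+O(|x|^{l-3})\le0.$$
If $b\ne a$, then $\mathcal DV\le|x|^{l-1}(-c+Ce/|x|)$, which is positive only if $|x|\le Ce$. Hence $\mathcal DV\le C(1+e^{l-1})$ for all $x$.

Adding the accumulated negative parts of $\mathcal DV$ to $V(X_t)$ therefore gives a nonnegative submartingale with mean at most $C(1+t)$. For $\gamma\in(1/l,1/2)$, Doob's inequality yields $\mathbb P[\max_{j\le t}V(X_j)>t^{l\gamma}]\le Ct^{1-l\gamma}$. Apply the Borel-Cantelli lemma along powers of 2. ∎

### A.3 Drift Inequalities

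For $s_0\ge1$ and $N\ge4s_0$, define
$$w(s)=\max\{1-s/N,0\},\qquad\lambda=\lambda_N=\frac{\int_{s_0}^Ns^{-\alpha}w(s)\,ds}{\int_{s_0}^Ns^{1-\alpha}w(s)\,ds},\qquad\chi(s)=\Big(\frac1s-\lambda\Big)w(s).$$
Since $\lambda$ is an average of $1/s$, we have $1/N\le\lambda\le1/s_0$. For fixed $s_0$ we have $\lambda_N\asymp\Lambda(N)$, because $w\ge1/2$ on $[s_0,N/2]$. For $s\ge s_0$,
$$1/s-2\lambda\le\chi(s)\le1/s-\lambda w(s).\tag{4}$$

Let $f$ vanish on $[0,s_0]$, and for $s\ge s_0$ let
$$f'(s)=s^{\alpha-1}\int_{s_0}^s\zeta^{1-\alpha}\chi(\zeta)\,d\zeta.$$
Then for $s>s_0$,
$$f''+(1-\alpha)f'/s=\chi.\tag{5}$$
The choice of $\lambda$ makes $f'$ vanish on $[N,\infty)$.

**Lemma 5.** *There are $C$ and $C_1$, independent of $s_0$ and $N$, such that $0\le f'(s)\le C\min\{s/s_0,\lambda N\}$, and for $s_0$ large and $R(x)\ge2s_0$,*
$$\Big|\mathcal Df(R)-\tfrac12v\chi(R)\Big|\le\frac{C_1}{s_0}\Big(e+\frac1R\Big).$$
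*Moreover, $f(R)$ has a Lipschitz gradient, uniformly in $N$.*

**Proof.** On $[s_0,N]$ the function $s^{1-\alpha}\chi(s)$ is first positive and then negative, and it integrates to zero. So $f'\ge0$, and on this interval
$$f'(s)\le s^{\alpha-1}\int_{s_0}^s\zeta^{-\alpha}d\zeta,\qquad f'(s)\le\lambda\int_s^N(s/\zeta)^{\alpha-1}d\zeta.$$
The first bound is at most $s/s_0$ if $\alpha\le2$, and at most $1/(1-\alpha)\le C\lambda N$ if $\alpha<1$. The second is at most $\lambda N$ if $\alpha\ge1$, and at most $\lambda s/(\alpha-2)\le Cs/s_0$ if $\alpha>2$. This proves the bounds on $f'$.

We have $|\chi|\le1/s_0$, and $\chi$ is Lipschitz with $|\chi'|\le2/(s_0s)$. So (5) gives $|f''|\le C/s_0$, and shows that $f''$ is locally Lipschitz on $(s_0,\infty)$ with $|f'''|\le C/(s_0s)$. By homogeneity of $R$, the Hessian of $f(R)$ is $O(1/s_0)$. When $s_0$ is large and $R(x)\ge2s_0$, this Hessian has Lipschitz constant $O(1/(s_0R(x)))$ within distance $J$ of $x$.

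If $b=a$, a second-order expansion, Lemma 3(i), and (5) give
$$\mathcal Df(R)=\tfrac12(f''v+f'\triangle R)+O\Big(\frac1{s_0R}\Big)=\tfrac12v\chi(R)+O\Big(\frac1{s_0R}\Big).$$
If $b\ne a$, a first-order expansion and Lemma 3(ii) give
$$\mathcal Df(R)=f'(R)\,m_b\cdot\nabla R+O(1/s_0)=O(e/s_0).$$
In this case $v\chi(R)=O(e/s_0)$ as well, because $e\ge1$. ∎

Write $\langle x\rangle=\sqrt{1+|x|^2}$.

**Proposition 1.** *For a suitable $s_0$, the following hold for all $N\ge4s_0$, with constants that do not depend on $N$.*

*(i) There are a set $\mathcal O\subseteq\{R>2s_0\}$, independent of $N$, and a function $F$ such that*
$$c\,(e+1/R)\mathbf 1_{\mathcal O}\le C\lambda+\mathcal DF.\tag{6}$$
*Outside $\mathcal O$ we have $|x|\le C(1+x^-)^2$. Also $0\le F\le C(\lambda N^2+|x|)$, and $|F(X_{t+1})-F(X_t)|\le C(\lambda N+e)$.*

*(ii) For suitable $C_2,C_3>0$, the function $\Phi=f(R)+C_2\phi-C_3\langle x\rangle$ satisfies*
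$$c\,\lambda\,w(R)\le CI-\mathcal D\Phi.\tag{7}$$

**Proof.** (i) Fix a small $\tau>0$. For large $|x|$, Lemma 3(ii) gives $\mathcal DR_\tau\ge cI-C(1+e)/|x|$. Let $G=C_4R_\tau-2\phi$ with $C_4$ large. By Lemma 2(iii), for all sufficiently large $|x|$,
$$\mathcal DG\ge2e-C(1+e)/|x|\ge e-C/|x|.$$
Put $F_0=f(R)+(C_1+1)G/s_0$. For large $s_0$ and $R\ge2s_0$, Lemma 5 and (4) give
$$\mathcal DF_0\ge\frac v2\Big(\frac1R-2\lambda\Big)+\frac e{s_0}-\frac C{s_0R},$$
where $C$ does not depend on $s_0$. We now fix $s_0$ so large that
$$\mathcal DF_0\ge c(e+1/R)-C\lambda\quad\text{when }R\ge2s_0.$$
From here on, constants may depend on $s_0$.

By Lemma 5 there is $K>0$ that exceeds $F_0$ on $\{R\le2s_0\}$ for every $N$. Let
$$F=\max\{F_0,K\},\qquad\mathcal O=\{(C_1+1)G/s_0>K\}.$$
Since $f\ge0$, we have $\mathcal O\subseteq\{F_0>K\}\subseteq\{R>2s_0\}$. Where $F_0>K$ we have $\mathcal DF\ge\mathcal DF_0$, and elsewhere $\mathcal DF\ge0$. This proves (6).

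Outside $\mathcal O$ we have $R_\tau\le C(1+\phi)$, which gives the bound on $|x|$. The bounds on $F$ follow from Lemmas 2(iii) and 5, since $\lambda N\ge1$ and $f$ is constant beyond $N$.

(ii) Lemma 5 and (4) give
$$\mathcal Df(R)\le C(e+1/\langle x\rangle)-c\lambda w(R)$$
when $R\ge2s_0$. After increasing $C$, this also holds on the bounded set $\{R<2s_0\}$.

Next we claim that $\mathcal D\langle x\rangle\ge c/\langle x\rangle-CI$. If $I=1$, this holds because $\langle x\rangle$ is Lipschitz. Suppose $I=0$. The Hessian of $\langle x\rangle$ is positive definite with trace at least $1/\langle x\rangle$, and the third derivatives are $O(\langle x\rangle^{-2})$. Since $\Sigma$ is positive definite, the claim holds for large $|x|$. On bounded sets it follows from strict convexity and continuity.

Combining these two inequalities with $\mathcal D\phi\le C_0I-e$ gives (7). ∎

### A.4 Proofs of the Results in the Text

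**Proof of Theorem 1.** Take $\hat p$ and $\varepsilon$ from Lemma 1(i). Let $q=\hat p_a$ and $\eta=\varepsilon^2/(4L)$. For $\sqrt n\le s\le n$, define the event
$$E(n,s)=\{\|Z_n^a-s(q-p_a^*)\|_1\le\eta s\}.$$
On this event, the counts of the first $n$ outcomes of $a$ are within $\eta s$ of $(n-s)p_a^*+sq$.

Consider the log-likelihood ratio of $p$ to $\hat p$ from these outcomes. The term $(n-s)p_a^*$ contributes at most zero, because $\hat p$ is a KL minimizer. If $\|p_a-q\|\ge\varepsilon$, the term $sq$ contributes at most $-2\varepsilon^2s$ by Pinsker's inequality, so by (1) the total is at most $-\frac74\varepsilon^2s$. If instead $p\in B_{\eta s/n}(\hat p)$, then (1) shows that the total is at least $-\frac14\varepsilon^2s$. By (2), this ball has prior probability at least $\exp(-o(\sqrt n))$.

Suppose the agent chooses $a$ for the $(n+1)$th time after $k$ deviations. On $E(n,s)$, Lemma 1(i) and (1) give
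$$\varepsilon\le\exp\big(-\tfrac32\varepsilon^2s+2Lk+o(\sqrt n)\big).$$
So for large $n$ we have $k\ge c_0s$, where $c_0=\varepsilon^2/(2L)$. If $a$ is instead played at most $n$ times in the first $2n$ periods, then $D_{2n}\ge n$. Thus for all large $n$,
$$D_{2n}\ge c_0s\quad\text{on }E(n,s).\tag{8}$$

By the central limit theorem, $\mathbb P[E(n,\sqrt n)]$ has a positive limit. This gives the bound on $\mathbb E[D_t]$. By the compact law of the iterated logarithm, for a small fixed $\kappa>0$ the event $E(n,\kappa\sqrt{n\log\log n})$ occurs infinitely often almost surely. This gives the bound on the limit superior.

For the limit inferior, let $n_j=j!$. The events
$$\big\{\|Z^a_{n_j}-Z^a_{n_{j-1}}-\sqrt{n_j}\,(q-p_a^*)\|_1\le\eta\sqrt{n_j}/2\big\}$$
are independent, and their probabilities have a positive limit. Also $Z^a_{n_{j-1}}=o(\sqrt{n_j})$ almost surely, by the law of the iterated logarithm. So by the Borel-Cantelli lemma, for all large $k$ the event $E(n_j,\sqrt{n_j})$ occurs for some $j\in[k-\sqrt k,k]$. For $2n_k\le t<2n_{k+1}$, any such $j$ has $\log n_j=(1-o(1))\log t$. Now apply (8). ∎

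**Proof of Theorem 2.** Let $K_b(p)=H(p_b^*,p_b)-H(p_b^*,p_b^\circ)$, so that $K_a\ge0$ and $|K_b|\le L$. For small $\gamma>0$, every $p\in\Theta_\gamma$ satisfies
$$K_a(p)\ge\gamma\quad\text{or}\quad\min_{b\ne a}K_b(p)\ge\gamma.\tag{9}$$
Otherwise, a limit point of counterexamples as $\gamma\to0$ would be a rival that violates Definition 2.

Fix such a $\gamma$, let $\kappa=\gamma/(2\gamma+L)$, and fix $b_0\ne a$. For an integer $k\ge0$, consider the prior whose $\mu_0$-density is proportional to
$$\exp\big(-k(1-\kappa)K_a-k\kappa K_{b_0}\big).$$
When $k=0$ this is $\mu_0$ itself. Put
$$t'=t+k,\qquad D_t'=D_t+\kappa k,\qquad W_t=\sum_b\max_{n\le t}\|Z_n^b\|_1.$$

The posterior has $\mu_0$-density proportional to $\exp S_t$, where $S_t(p)$ is the exponent above plus the log-likelihood ratio of $p$ to $p^\circ$. By (1),
$$-Lt'\|p-p^\circ\|\le S_t(p)\le-\sum_bn_bK_b(p)+LW_t,$$
for nonnegative weights with $n_a=t'-D_t'$ and $\sum_{b\ne a}n_b=D_t'$.

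If $D_t'\le\kappa t'$, either case of (9) gives $\sum_bn_bK_b\ge\gamma D_t'$ on $\Theta_\gamma$. For $t'\ge1$, integrating over the ball of radius $1/\sqrt{t'}$ around $p^\circ$ and using (2) gives $\int\exp(S_t)\,d\mu_0\ge\exp(-C\sqrt{t'})$. So by Lemma 1(ii),
$$D_t'\le\kappa t'\ \text{ and }\ a_{t+1}\ne a\quad\Longrightarrow\quad D'_{t+1}\le U_t:=C(W_t+\sqrt{t'}),$$
where $C$ does not depend on $k$. The sequence $U_t$ is nondecreasing, and it is $O(\sqrt{t\log\log t})$ almost surely.

Suppose that for some $T$ with $T+k\ge1$ we have $D_T'\le\kappa(T+k)$, and $U_t\le\kappa t'$ for all $t\ge T$. Induction then gives $D_t'\le\max\{D_T',U_t\}$ for all $t\ge T$, so $D_t=O(\sqrt{t\log\log t})$.

For (i), take $k=0$. If $\liminf D_t/t<\kappa$, such a $T$ exists almost surely. For (ii), take $T=0$, for which $D_0'=\kappa k$. Since $W_t=o(t)$ almost surely, the probability that $U_t\le\kappa(t+k)$ for all $t\ge0$ tends to 1 as $k\to\infty$. ∎

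**Proof of Theorem 3.** The five orders follow from evaluating $\Lambda$, so it remains to prove the bounds in terms of $\lambda_N\asymp\Lambda(N)$.

*Upper bounds.* Consider a deviation at some $x\notin\mathcal O$. By Proposition 1(i), either $e\ge2C_0$ or $x$ lies in a fixed ball $\mathcal B$. Hence $I\le e/(2C_0)+e\mathbf 1_{\mathcal O}+\mathbf 1_{\mathcal B}$. Lemma 2(iii) turns this into
$$I\le-\mathcal D\phi/C_0+2e\mathbf 1_{\mathcal O}+2\cdot\mathbf 1_{\mathcal B}.\tag{10}$$

By Definition 3, the hypotheses on each issue differ under both actions, and every $p_b^*$ has full support. So each action has an outcome of positive probability that strictly raises both coordinates of $X$. The set $\mathcal O$ contains all points of the quadrant that are far from the origin. Thus there is an $n$ such that $n$ consecutive outcomes of this kind take any point of $\mathcal B$ into a bounded subset of $\mathcal O$. It follows that
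$$\mathbf 1_{\mathcal B}(X_t)\le C\,\mathbb E\big[(\mathbf 1_{\mathcal O}/R)(X_{t+n})\mid\mathcal F_t\big].\tag{11}$$

Sum (10) over time, and then use (11), (6), and Lemma 4:
$$\mathbb E[D_t]\le C\big(1+\lambda(t+n)+\mathbb E[F(X_{t+n})]\big)\le C\big(\lambda_Nt+\lambda_NN^2+\sqrt t\big).\tag{12}$$
Taking $N=\sqrt t$ and using $\lambda_N\ge1/N$ gives $\mathbb E[D_t]\le Ct\Lambda(\sqrt t)$.

Now fix $N$. By Lemma 2(ii), the increments of $\phi(X_t)$ and $F(X_t)$ have bounded second moments, and $\mathbf 1_{\mathcal O}/R$ is bounded. So by the martingale strong law, replacing the conditional expectations in (6), (10), and (11) by their realizations changes the sums by $o(t)$ almost surely. For (11), we apply the law to each residue class of times modulo $n$.

Lemma 4 gives $F(X_t)=o(t)$, so the same summation yields $\limsup D_t/t\le C\lambda_N$ almost surely. If $\alpha\le2$, then $\lambda_N\to0$ as $N\to\infty$, and hence $D_t/t\to0$.

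*Lower bounds.* We have $\Phi\ge-C_3\langle x\rangle$, and $\Phi(X_0)$ is bounded uniformly in $N$. So summing (7) and using Lemma 4 gives
$$c\lambda_N\sum_{j<t}\mathbb E[w(R(X_j))]\le C(\mathbb E[D_t]+\sqrt t).\tag{13}$$
Take $N$ to be a large constant times $\sqrt t$. Since $w(s)\ge1-s/N$, Lemma 4 shows that each term of the sum is at least $1/2$. Theorem 1 gives $\sqrt t\le C\,\mathbb E[D_t]$. Hence $\mathbb E[D_t]\ge ct\Lambda(\sqrt t)$.

Finally, suppose $\alpha>2$ and let $N\to\infty$. Then $\lambda_N$ has a positive limit, $w\to1$, and $f$ converges pointwise to a function that still satisfies $0\le f'(s)\le Cs$. Because $Y$ is finite, (7) passes to the limit and becomes $c\le CI-\mathcal D\Phi$.

The increments of the limiting $\Phi(X_t)$ are bounded by $C(1+|X_t|)$. By Lemma 4 this is $O(t^\gamma)$ with $\gamma<1/2$, so the martingale strong law applies. It gives
$$ct\le CD_t-\Phi(X_t)+o(t)\le CD_t+o(t)$$
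almost surely. ∎

**Proof of Corollary 1.** Since $\rho=-\cos\xi$, we have $r_i=\cos(\xi-\theta_i)/\cos\theta_i$. If some $r_i\le0$, then $\theta_i\le\xi-\pi/2$, and so $\alpha<1$.

Otherwise both angles $\xi-\theta_i$ lie in $(-\pi/2,\pi/2)$, and $|\theta_1+\theta_2-\xi|<\pi$. The addition formulas give
$$r_1r_2-1=\frac{\sin\xi\,\sin(\theta_1+\theta_2-\xi)}{\cos\theta_1\cos\theta_2},$$
$$\frac1{r_1}+\frac1{r_2}+2\rho=\sin\xi\,\big[\tan(\xi-\theta_1)+\tan(\xi-\theta_2)\big].$$
The first expression has the sign of $\alpha-1$, and the second has the sign of $2-\alpha$. Now apply Theorem 3. ∎

**Proof of Theorem 4.** Keep the scaling of $X_t$ and all test functions from the unperturbed problem, and let $\delta\le1/2$. The agent's subjective problem is unchanged, so Lemma 2 and inequalities (10) and (11) hold with constants independent of $\delta$.

Let $\mathcal D^\delta$ be the new drift operator. It equals $\mathcal D$ when $b\ne a$. When $b=a$ it equals $(1-\delta)\mathcal D+\delta\mathcal D_q$, where $\mathcal D_q$ is the drift when the outcome is drawn from $q$.

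Suppose $b=a$, so that $x$ is within $2M$ of the quadrant. By Lemma 3(iii) and homogeneity, for large $|x|$ the mean increment under $q$ has inner product at most $-c$ with $\nabla R$. Both $R^2$ and $f(R)$ have Lipschitz gradients, and $f'\ge0$. Therefore
$$\mathcal D_qR^2\le C-cR,\qquad\mathcal D_q\Phi\le C.\tag{14}$$
Together with (3), this gives $\mathcal D^\delta R^2\le C(1+e)-c\delta R(1-I)$ for every action. Summing over time, for $t\ge1$,
$$\mathbb E|X_t|^2\le Ct,\qquad\sum_{j<t}\mathbb E[R(X_j)(1-I_j)]\le Ct/\delta.\tag{15}$$

For the upper bound take $N=1/\delta$. When $b=a$, the increments of $F$ are at most $C\lambda N$ in absolute value, so $\mathcal D^\delta F\ge\mathcal DF-C\lambda$. Thus (6) holds for $\mathcal D^\delta$, and by (15) so does (12). Dividing by $t$ gives $\limsup\mathbb E[D_t]/t\le C\lambda_{1/\delta}$.

For the lower bound, (14) shows that (7) holds for $\mathcal D^\delta$ with an extra term $C\delta$ on the right. Hence (13) holds with an extra term $C\delta t$. Take $N$ to be a large constant times $1/\delta$. Since $w(R)\ge(1-I)(1-R/N)$, (15) shows that the sum in (13) is at least $t/2-\mathbb E[D_t]$. Because $\lambda_N\le1$, we obtain
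$$\lambda_Nt\le C\big(\mathbb E[D_t]+\delta t+\sqrt t\big).$$

It remains to bound $\delta t$. The first coordinate of $X_t$ has drift at most $-c\delta$ under $a$, and Lemma 2 bounds its mean from below. So
$$-C\le\mathbb E[X_t^1]\le X_0^1-c\delta t+C\,\mathbb E[D_t].$$
Thus $\delta t\le C(1+\mathbb E[D_t])$, and $\liminf\mathbb E[D_t]/t\ge c\lambda_N\ge c\,\Lambda(1/\delta)$. ∎
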